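# A Reserve Rule for Continuous Trading in Budget-Constrained Double Auction Markets with Poisson Order Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic double auction with budget constraints nets each bidder's sales against her purchases at the end of a round. A continuous market must decide on every order at once, and the buyer must already hold the money. This study bounds what the continuous market loses. Orders arrive in Poisson streams with known constant rates, each order brings its own goods and serves at most one buyer, and asks and bids are taken as given. Purchases are indivisible and have arbitrary prices up to $P$, and every buyer has a spending limit of at least $\lambda P$, where $\lambda>1$. A simple continuous rule is proven to obtain a fraction $(1-1/\sqrt{\lambda})^2$ of the expected optimum of the periodic auction, for every number of bidders, trading pattern and round length. In the long run the fraction is $((\lambda-1)/(\lambda+1))^2$. The resulting losses, of order $1/\sqrt\lambda$ and $1/\lambda$, are optimal up to constant factors, and no positive fraction can be guaranteed for $\lambda<1$. Guarantees of the long-run kind were known for networks in which every transaction moves one unit, where the stationary distribution is explicit. The proof for arbitrary prices represents the balances, up to a controlled correction, as the conditional mean of a hidden queueing network. The rule sometimes refuses affordable purchases. Executing every affordable purchase instead can lose almost all utility, however large the fixed ratio $\lambda$ is.

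**Keywords:** Double Auction; Budget Constraint; Netting; Online Allocation; Closed Queueing Network; Market Design.

## 1 Introduction

In a secondhand market the same people sell and buy, and much of what they spend is money that they have just earned there. The timing of payments therefore matters. A purchase can fail today although the sale that would finance it takes place tomorrow.

Özer (2019) proposed the Double Auction with Budget Constraints (DABC) model to remove this obstacle. Asks and bids are collected over a round. A winner determination problem (WDP) then maximizes total utility while keeping each bidder's net spending within her limit. On generated instances, this gave about 95% more utility than a first-come-first-served market, and the advantage was largest for small limits. That study attributed the gain to batch optimization and to netting. It noted that longer rounds come at a cost in speed, and it left a closer economic analysis to future work.

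A market maker who chooses between the two institutions needs to know how much of this gain requires waiting. The difficulty is that money is conserved. A refused purchase deprives its seller of income, which can cause another refusal, and so on along a chain as long as the market is large. Admitting fewer orders does not create a safety margin, because it lowers income and spending alike. It is thus not evident that any bounded amount of cash per bidder suffices.

This study shows that it does, in the Poisson order model of Section 4. Let $P$ bound the price of a purchase, and let every buyer's limit be at least $\lambda P$, with $\lambda>1$.

(i) A continuous *reserve rule* obtains at least $(1-1/\sqrt\lambda)^2$ times the expected WDP optimum over a round of any length (Theorem 2).

(ii) In the long run it obtains the fraction $((\lambda-1)/(\lambda+1))^2$. If money can flow from every bidder to every other, only the *average* limit needs to be $\lambda P$, at an arbitrarily small further loss (Theorem 3).

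(iii) No continuous rule improves the order of either loss, and none has a positive guarantee for $\lambda<1$ (Propositions 1 and 2).

(iv) Executing every affordable order can yield only a fraction $O(\lambda/\log m)$ with $m$ bidders, even when every bidder's offered income and spending balance exactly (Proposition 3).

Section 2 reviews earlier work. Section 3 describes the market informally, and Section 4 formulates it and proves the negative results. Section 5 presents the reserve rule and the main theorem. Section 6 derives the utility guarantees, and Section 7 concludes.

## 2 A Brief Review of Markets with Circulating Budgets

The closest results concern vehicle sharing. If $M$ vehicles move among $m$ stations and each ride moves one vehicle, a static admission policy induces a closed queueing network with a product-form stationary distribution (Gordon and Newell, 1967). Waserhole and Jost (2016) used this to obtain the fraction $M/(M+m-1)$ of the optimal throughput. Banerjee et al. (2022) extended the guarantee to general objectives and controls. In market terms, these are steady-state guarantees of about $\lambda/(\lambda+1)$ when all prices are equal. The idea of admitting orders according to a flow relaxation is taken from these works. Their analysis rests on the product form, which unequal prices destroy.

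Kanoria and Qian (2024) control such networks without knowing the rates and obtain finite-horizon bounds. They too move single units, and their constants depend on the network. Unit payments are also standard in models of scrip and token systems (Johnson et al., 2014; Ashlagi et al., 2024) and in the credit network analysis of Dandekar et al. (2011).

For steps of unequal size, Smirnov and Vershynin (2026) keep a random walk inside a cube by discarding a small fraction of its steps, independent of the dimension. Their steps are symmetric. In a market, this would mean that every payment is as likely as the same payment in reverse, and no such condition is imposed here. For adversarial payment sequences, Bienkowski et al. (2026) prove logarithmic lower bounds on competitive ratios already for a single payment channel.

A budget of $\lambda$ units that is never replenished leads to multi-unit prophet inequalities, with a loss of order $1/\sqrt\lambda$ (Alaei, 2014). Theorem 2 shows that, for Poisson orders, this order persists when any number of budgets replenish one another and the same money is spent any number of times.

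The proof uses three classical ideas: the product form for open networks (Jackson, 1957), the comparison of distributions through conditional expectations (Strassen, 1965), and the least action principle for systems driven by stacks of instructions (Diaconis and Fulton, 1991; Bond and Levine, 2016). The new ingredient is the construction in Section 5.2, which follows a conditional expectation using only indivisible payments.

## 3 The Continuous Market Model

The market receives a stream of *orders*. Two kinds arise from the DABC model:

- an ask together with the competing bids for that good;
- a bid for a set of substitutable goods, with a purchase limit, together with the asks for those goods.

In both cases the market chooses at most one *basket*, meaning a buyer and the goods she receives. Prices follow the $k$-DA policy, so a good costs $k\cdot\text{bid}+(1-k)\cdot\text{ask}$. Its utility is the bid minus the ask.

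For example, suppose that Bidder 1 wants a \$20 lamp from Bidder 2 on Monday, and Bidder 2 wants a \$20 chair from Bidder 1 on Tuesday. A weekly DABC round executes both trades even if both limits are zero. A continuous market executes neither, unless a buyer has a limit of at least \$20.

Now suppose that baskets cost up to \$20, and a bidder holding \$15 wants a \$10 book. The *traditional rule* executes this purchase because it is affordable. The *reserve rule* refuses it, because her balance is below the highest price. A shortage of cash then delays her spending without changing the proportions in which it reaches other bidders.

## 4 Formulation of the Model

There are $m$ bidders. Bidder $i$ has a spending limit $l_i\ge0$, which is her initial balance. There are finitely many order types. Orders of type $o$ arrive in a Poisson process of known rate $\kappa_o>0$, independently of other types.

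Type $o$ has a finite menu $E_o$ of baskets, and $E$ is the disjoint union of the menus. A basket $e$ has a buyer $b(e)$, a utility $U_e\ge0$, and payments $p_{ej}\ge0$ to the bidders $j\ne b(e)$. Its price $p_e=\sum_jp_{ej}$ satisfies $0<p_e\le P$. Executing it changes the vector of balances by

$$v_e=\sum_jp_{ej}\,(\mathbf 1_j-\mathbf 1_{b(e)}),$$

where $\mathbf 1_j$ is the $j$th unit vector. Different orders concern different goods, so they interact only through the balances. A bidder is called a *buyer* if she is the buyer of some basket.

The periodic optimum $\mathrm{OPT}_T$ is the greatest utility obtainable by selecting, with hindsight, at most one basket from each order that arrived in $[0,T]$, subject to nonnegative final balances. For the orders of Section 3, this is exactly the WDP of the DABC model.

A *continuous rule* executes at most one basket of each order when it arrives. Otherwise the order expires. Balances must be nonnegative at all times. The rule may randomize and may use the whole past. Its utility up to time $T$ is denoted by $\mathrm{ALG}_T$, and $\mathrm{ALG}_T\le\mathrm{OPT}_T$ always holds.

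A *plan* is a vector $\mu\in\mathbb R_{\ge0}^E$ with $\sum_{e\in E_o}\mu_e\le\kappa_o$ for every $o$. Its payment rates, spending rates and net spending rates are

$$F_{ij}=\sum_{e:\,b(e)=i}\mu_ep_{ej},\qquad F_i=\sum_jF_{ij},\qquad n_i=F_i-\sum_jF_{ji},$$

with $F_{ii}=0$. Note that $\sum_in_i=0$. The plan is *balanced* if every $n_i$ is zero. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Two linear programs over plans will be used:

$$W_T=\max\Big\{\sum_eU_e\mu_e:\ Tn_i\le l_i\ \text{ for all }i\Big\},\tag{1}$$

$$W_\infty=\max\Big\{\sum_eU_e\mu_e:\ n_i=0\ \text{ for all }i\Big\}.\tag{2}$$

**Lemma 1.** *$\mathbb E\,\mathrm{OPT}_T\le TW_T$, and $W_T\to W_\infty$ as $T\to\infty$.*

*Proof.* Let $T\mu_e$ be the expected number of copies of $e$ in an optimal selection. Then $\mu$ is feasible in (1), which gives the inequality. Clearly $W_T\ge W_\infty$. The set of plans is compact, and any limit point of optimal plans of (1), as $T\to\infty$, has $n_i\le0$ for all $i$. Since $\sum_in_i=0$, it is balanced. □

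### 4.1 Theorems on the Limits of Continuous Trading

In the following examples each order has one good and one bid. Scaling all utilities does not change any ratio, so they may be taken small. A price $p$ and a utility $U$ then arise from the ask $p-kU$ and the bid $p+(1-k)U$. The letter $c$ denotes positive absolute constants.

**Proposition 1.** *(i) For every $0\le\lambda<1$ there is a market with all limits $\lambda P$ in which every continuous rule obtains zero, while $\mathbb E\,\mathrm{OPT}_T>0$.*

*(ii) For every sufficiently large integer $\lambda$ there is a market with all limits $\lambda P$ in which every continuous rule satisfies $\mathbb E\,\mathrm{ALG}_1\le(1-c/\sqrt\lambda)\,\mathbb E\,\mathrm{OPT}_1$.*

*Proof.* For (i), let two bidders request each other's goods at price $P$. Neither can pay first, but opposite orders can be netted.

For (ii), take one buyer, one seller and all prices equal to $P=1$. Goods of utility 2 arrive at rate $\lambda$, and goods of utility 1 at rate $4\sqrt\lambda$. Let $H_1,H_2$ and $J_1,J_2$ be their respective counts in the two halves of $[0,1]$. By the central limit theorem, the event

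$$|H_1-\lambda/2|\le\sqrt\lambda,\qquad \sqrt\lambda\le J_1\le3\sqrt\lambda$$

has probability bounded away from zero. On this event there are two cases.

Suppose that the rule buys at least $\sqrt\lambda/2$ goods of utility 1 in the first half. With probability bounded away from zero, $H_2\ge\lambda/2+\sqrt\lambda$. Then $\mathrm{OPT}_1=2\lambda$ and $\mathrm{ALG}_1\le2\lambda-\sqrt\lambda/2$.

Otherwise the rule refuses at least $\sqrt\lambda/2$ such goods. With probability bounded away from zero, $H_2+J_2\le\lambda/2-4\sqrt\lambda$. Then the optimum buys every good.

The expected loss is therefore at least $c\sqrt\lambda$, whereas $\mathrm{OPT}_1\le2\lambda$. □

In the *ring market*, $m\ge2$ bidders form a cycle. Each requests goods of the next at rate 1, with price and utility 1, and all limits equal a positive integer $\lambda$. Executing equally many orders of all bidders shows that $\mathbb E\,\mathrm{OPT}_T/T\to m$. Part (i) below is the classical calculation for cyclic queues.

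**Proposition 2.** *(i) In the ring market, no continuous rule obtains a long-run fraction of the optimum above $\lambda m/(\lambda m+m-1)$. This tends to $\lambda/(\lambda+1)$ as $m\to\infty$.*

*(ii) Let $m=2$ and let $\lambda$ be sufficiently large. Suppose that the market is cleared with netting in rounds of a fixed length at most $\lambda^2$, and that unexecuted orders expire with their round. Then the long-run fraction is at most $1-c/\lambda$.*

*Proof.* (i) No rule ever completes more purchases for a bidder than the traditional rule. This follows by induction over arrivals. If her two purchase counts agree, she has paid the same amount under both rules, and she has received at least as much under the traditional one.

Under the traditional rule, the balances form an irreducible Markov chain on the nonnegative integer vectors with sum $\lambda m$. The transition rates into a state and out of it both sum to its number of positive coordinates. The uniform distribution is therefore stationary. Under it, a given balance is positive with probability $\lambda m/(\lambda m+m-1)$.

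(ii) Group the rounds into blocks of length between $\lambda^2$ and $2\lambda^2$. Balances lie in $[0,2\lambda]$ at both ends of a block. If the bidders place $N_1$ and $N_2$ orders in the block, at least $(|N_1-N_2|-2\lambda)^+$ orders are lost. By the central limit theorem this has expectation at least $c\lambda$, out of at most $4\lambda^2$ expected orders. □

With unequal prices, the traditional rule can do far worse.

**Proposition 3.** *For every positive integer $\lambda$ and every $m\ge9$, there is a market with $m$ bidders, prices 1 and 2, and all limits $\lambda P$, with the following properties. The plan that admits every order is balanced, and the traditional rule obtains a long-run fraction $O(\lambda/\log m)$ of the optimum.*

*Proof.* For each $i<m$, bidder $i$ buys from $i+1$ at price 2 and rate 1, and bidder $i+1$ buys from $i$ at price 1 and rate 2. Utility equals price, and $P=2$. Netting each order of price 2 against two opposite orders gives $\mathbb E\,\mathrm{OPT}_T/T\to4(m-1)$.

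Under the traditional rule, the balances $X$ form a finite Markov chain. Its time-averaged distribution converges to a stationary distribution, to which the following probabilities refer. The mean drift of $X_1+\dots+X_i$ is zero, so $\Pr(X_i\ge2)=\Pr(X_{i+1}\ge1)$. Hence

$$\sum_{i<m}\Pr(X_i=1)=\sum_{i<m}\big(\Pr(X_i\ge1)-\Pr(X_{i+1}\ge1)\big)\le1 .$$

For $1<i<m$, the balance $X_i$ changes at total rate at most 6, and it falls from $z\ge1$ to $z-1$ at rate 2. Equating the flows into and out of $\{X_i=z-1\}$ gives $\Pr(X_i=z)\le3\Pr(X_i=z-1)$.

The expected number of these bidders with $1\le X_i\le K$ is thus at most $3^K$. At most $2\lambda m/K$ bidders can hold more than $K$. With $K=\lfloor\frac12\log_3m\rfloor$, the expected number of positive balances is at most $2+\sqrt m+2\lambda m/K$. Only these bidders can buy, and each generates utility at rate at most 4. □

## 5 Solution Method

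The proposed method is shown in Algorithm 1. Once a plan has been computed, each decision takes one random draw and one comparison.

**Algorithm 1** ReserveRule

```
Input: a plan μ and the price bound P.
Set X_i ← l_i for every bidder i
whenever an order of type o arrives do
    Nominate basket e in E_o with probability μ_e / κ_o
        (nominate nothing with the remaining probability)
    if e is nominated and X_b(e) ≥ P then
        Execute e and set X ← X + v_e
    end if
end
```

The main theorem protects every basket separately, however rare it is. It is most easily read with $d=0$. The vector $d$ will be used for markets in which cash is initially distributed unevenly.

**Theorem 1.** *Let $\mu$ be a plan, $T>0$, $0<q<1$ and $d\in\mathbb R^m_{\ge0}$. Suppose that every bidder $i$ with $F_i>0$ satisfies*

$$l_i+F_id_i-\sum_jF_{ji}d_j\ \ge\ \frac{1+q}{1-q}\,P+q^2Tn_i^+ .\tag{3}$$

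*Then, for every basket $e$, the expected number of executions of $e$ by the reserve rule in $[0,T]$ is at least $\mu_e\,(q^2T-d_{b(e)})$.*

### 5.1 Two Auxiliary Lemmas

It is convenient to divide $[0,T]$ into slots of length $h$. In the *slotted market*, basket $e$ is nominated in a slot with probability $h\mu_e$, and nothing is nominated with the remaining probability. Different slots are independent.

It suffices to prove Theorem 1 in the slotted market for all small $h$. Indeed, the outcome of the reserve rule depends only on the ordered list of nominations. In both markets this list has independent entries with probabilities proportional to $\mu_e$. Its length is binomial in one market and Poisson in the other, and the lengths can be coupled so that their expected absolute difference tends to zero with $h$. Appending one nomination changes an execution count by at most one.

A rule for the slotted market is called *cautious* if it has two properties:

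- Its probability of executing the nominated basket depends only on the current slot, on the identity of the buyer, and on which baskets were executed in which earlier slots.
- It executes a basket only when the buyer's balance is at least $P$.

The reserve rule is cautious. The next lemma is a form of the least action principle.

**Lemma 2.** *For every basket, the reserve rule has at least as many expected executions as any cautious rule.*

*Proof.* Give each bidder $i$ with $F_i>0$ an infinite stack of independent baskets with buyer $i$, drawn with probabilities proportional to $\mu_e$. In each slot, first draw only the identity of the nominated buyer, if there is one. If the rule decides to execute, take the next unused basket from her stack. A cautious rule looks neither at the current basket nor at refused ones, so this gives its executions the correct law.

Run both rules with the same buyers and with copies of the same stacks. The claim is that the reserve rule has always used at least as much of every stack. This could first fail only in a slot where both rules have used the same part of the current buyer's stack and the other rule executes. She has then paid the same amount under both rules. By induction, she has received at least as much under the reserve rule. Her balance there is at least $P$, so the reserve rule also executes. □

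The second lemma concerns a network of tokens with states $y\in\mathbb Z^m_{\ge0}$. Define three kinds of Markov kernels:

- $Q_{ij}$ moves a token from $i$ to $j$ if $y_i\ge1$, and otherwise does nothing;
- $Q_i^-$ removes a token from $i$ if $y_i\ge1$, and otherwise does nothing;
- $Q_i^+$ adds a token at $i$.

Kernels act on measures from the right, and $I$ is the identity. For $\beta>0$, put

$$\Delta_e=\sum_jp_{ej}\,(Q_{b(e)j}-I),$$

$$L=\beta\Big[\sum_e\mu_e\Delta_e+\sum_in_i^-(Q_i^--I)+q\sum_in_i^+(Q_i^+-I)\Big].$$

Let $\nu(y)=\prod_i(1-q)q^{y_i}$. Under $\nu$, each $y_i$ is positive with probability $q$ and has mean $q/(1-q)$. The following is a case of the product form of Jackson (1957).

**Lemma 3.** *$\nu L=0$.*

*Proof.* After division by $\beta\nu(y)$, the flow out of state $y$ is

$$\sum_{i:\,y_i\ge1}(F_i+n_i^-)+q\sum_in_i^+,$$

and the flow into it is

$$\sum_{i:\,y_i\ge1}\Big(\sum_jF_{ji}+n_i^+\Big)+q\sum_in_i^- .$$

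These agree, because $F_i+n_i^-=\sum_jF_{ji}+n_i^+$ and $\sum_in_i^+=\sum_in_i^-$. □

### 5.2 Proof of Theorem 1

By Lemma 2, it is enough to construct one cautious rule with the stated guarantee. This rule is used only in the analysis.

It maintains a probability distribution $\pi$ over token states. A token is worth more than any basket, so a real payment can be matched exactly by moving a token with a suitable probability. This is possible whenever the buyer is sufficiently likely to hold a token. Her target speed of trading is therefore chosen to be positive only in that case. A negative speed cannot be carried out, so the rule records how far she is ahead of her target and waits until the target catches up. Her being ahead only adds to the income of the others.

**Step 1: Parameters.** The right side of (3) is strictly increasing in $q$, and the conclusion is continuous in $q$. One may therefore assume that (3) is strict. Choose $P'>P$ such that (3) still holds with $P'$ in place of $P$. Set the token value $B$ and the constant $\beta$ by

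$$B=\frac{1+q}{q}\,P',\qquad \beta B=1+q .$$

Take $h$ so small that $h\sum_e\mu_e\le1$ and

$$h\beta\sum_i(F_i+|n_i|)\le1-\frac P{P'},\qquad h\,(F_i+n_i^-)\le P'-P\quad\text{for all }i.\tag{4}$$

**Step 2: The auxiliary rule.** Its state consists of the balances $X$, a distribution $\pi$ and a vector of *leads* $D$. Initially $X=l$, $\pi=\nu$ and $D=d$. At the start of a slot, define for every bidder

$$\alpha_i=\pi(y_i\ge1),\qquad s_i=(1+q)\alpha_i-q,\qquad a_i=(s_i-D_i/h)^+ .$$

Put $w_i=1/(B\alpha_i)$ if $a_i>0$, and $w_i=0$ otherwise.

A nominated basket with buyer $i$ is executed with probability $a_i$. Let $\chi_e$ indicate that $e$ is executed in the slot. Its conditional expectation given the past is $h\mu_ea_{b(e)}$. The new state is

$$X^{\rm new}=X+\sum_e\chi_ev_e,\qquad D_i^{\rm new}=D_i+h(a_i-s_i),\tag{5}$$

$$\pi^{\rm new}=\pi\Big[I+hL+\sum_e\big(\chi_e-h\mu_ea_{b(e)}\big)\,w_{b(e)}\Delta_e\Big].\tag{6}$$

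The state is determined by the earlier executions and their slots, so the first property of a cautious rule holds.

**Step 3: The rule is well defined.** Assume inductively that $D\ge0$ and that $\pi$ is a probability distribution with finite mean. Then $0\le a_i\le s_i^+\le1$, and $D_i^{\rm new}=(D_i-hs_i)^+\ge0$.

If $a_i>0$, then $0\le D_i<hs_i\le h$. In particular $\alpha_i>q/(1+q)$, and also $a_i\le(1+q)\alpha_i$. Thus

$$a_i>0\quad\Longrightarrow\quad D_i<h,\qquad B\alpha_i>P',\qquad a_iw_i\le\beta .\tag{7}$$

The coefficient of $\Delta_e$ in the bracket of (6) is

$$h\mu_e\big(\beta-a_{b(e)}w_{b(e)}\big)+\chi_ew_{b(e)},$$

which is nonnegative by (7). The bracket therefore has the form $I+\sum_Qc_Q(Q-I)$ with all $c_Q\ge0$, where $Q$ ranges over the token kernels. At most one $\chi_e$ equals 1, and for that basket $w_{b(e)}p_e\le P/P'$. By (4), $\sum_Qc_Q\le1$.

The bracket is thus a Markov kernel that adds at most one token. Hence $\pi^{\rm new}$ is again a probability distribution with finite mean.

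**Step 4: The number of executions.** The last sum in (6) has conditional expectation zero, so

$$\mathbb E[\pi^{\rm new}\mid\text{past}]=\pi(I+hL).$$

By Lemma 3 and induction, $\mathbb E\pi=\nu$ in every slot. It follows that $\mathbb E\alpha_i=q$ and $\mathbb Es_i=q^2$.

Summing (5) over all slots and using $D_i\ge0$ gives $\sum ha_i\ge\sum hs_i-d_i$. The expected number of executions of $e$ is therefore

$$\mu_e\,\mathbb E\sum ha_{b(e)}\ \ge\ \mu_e\,(q^2T-d_{b(e)}).$$

**Step 5: The buyer holds at least $P$ at every execution.** For a signed measure $\rho$ with finite first moment, put $M(\rho)=B\sum_y\rho(y)\,y$. This map is linear, and the definitions of the kernels give

$$M(\pi\Delta_e)=B\alpha_{b(e)}v_e,\qquad M\big(\pi(Q_i^--I)\big)=-B\alpha_i\mathbf 1_i,\qquad M\big(\pi(Q_i^+-I)\big)=B\,\mathbf 1_i .$$

Let $Z=X-M(\pi)$, and let $\delta$ denote the change over one slot. When $\chi_e=1$, one has $w_{b(e)}B\alpha_{b(e)}=1$. The random terms of (5) and (6) thus cancel in $Z$, leaving

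$$\delta Z=-h\sum_e\mu_e\big((1+q)\alpha_{b(e)}-a_{b(e)}\big)v_e+h(1+q)\sum_i\big(\alpha_in_i^--qn_i^+\big)\mathbf 1_i .$$

Now $h\big((1+q)\alpha_j-a_j\big)=hq-\delta D_j$ and $(1+q)\alpha_i=q+s_i$. The $i$th coordinate is therefore

$$\begin{aligned}\delta Z_i&=hqn_i-F_i\,\delta D_i+\sum_jF_{ji}\,\delta D_j+h(q+s_i)n_i^--h(q+q^2)n_i^+\\&=-F_i\,\delta D_i+\sum_jF_{ji}\,\delta D_j+hs_in_i^--hq^2n_i^+ .\end{aligned}\tag{8}$$

Initially $Z_i=l_i-Bq/(1-q)=l_i-P'(1+q)/(1-q)$. Sum (8) over the slots before the current one. Their total length is at most $T$, and over these slots (5) gives $\sum hs_i=\sum ha_i+d_i-D_i\ge-D_i$. Hence

$$Z_i\ \ge\ \Big[l_i+F_id_i-\sum_jF_{ji}d_j-\frac{1+q}{1-q}P'-q^2Tn_i^+\Big]+\sum_jF_{ji}D_j-(F_i+n_i^-)D_i .$$

Suppose that a basket with buyer $i$ is executed in the current slot, so that $F_i>0$ and $a_i>0$. The expression in square brackets is nonnegative by Step 1, and so is $\sum_jF_{ji}D_j$. Moreover $M_i(\pi)\ge B\alpha_i$, since token counts are nonnegative integers. By (7) and (4),

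$$X_i=M_i(\pi)+Z_i\ \ge\ B\alpha_i-(F_i+n_i^-)D_i\ \ge\ P'-h(F_i+n_i^-)\ \ge\ P .$$

The auxiliary rule is thus cautious. Step 4 and Lemma 2 prove the theorem in the slotted market, and letting $h\to0$ completes the proof. □

## 6 Performance Guarantees

**Theorem 2.** *In the model of Section 4, suppose that every buyer has $l_i\ge\lambda P$, where $\lambda>1$. For every $T>0$, the reserve rule with an optimal plan of (1) satisfies*

$$\mathbb E\,\mathrm{ALG}_T\ \ge\ \Big(1-\frac1{\sqrt\lambda}\Big)^2TW_T\ \ge\ \Big(1-\frac1{\sqrt\lambda}\Big)^2\,\mathbb E\,\mathrm{OPT}_T .$$

*Proof.* Take $d=0$ and $q=1-1/\sqrt\lambda$. For every buyer,

$$\frac{1+q}{1-q}P=(1-q^2)\lambda P\le(1-q^2)\,l_i,\qquad q^2Tn_i^+\le q^2l_i .$$

Adding these gives (3). Multiply the conclusion of Theorem 1 by $U_e$, sum over $e$, and apply Lemma 1. □

Over a long horizon almost all spending is financed by sales, and the guarantee improves. The *payment graph* has an arc from $i$ to $j$ if some basket with buyer $i$ has $p_{ej}>0$.

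**Theorem 3.** *In the model of Section 4, let $\lambda>1$ and $\gamma=\big((\lambda-1)/(\lambda+1)\big)^2$.*

*(i) If every buyer has $l_i\ge\lambda P$, then the reserve rule with an optimal plan of (2) satisfies $\mathbb E\,\mathrm{ALG}_T\ge\gamma\,TW_\infty$ for every $T$.*

*(ii) Suppose instead that the payment graph is strongly connected and $\frac1m\sum_il_i\ge\lambda P$. Then for every $\eta\in(0,1)$ there is a plan for which the reserve rule satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{ALG}_T}{T}\ \ge\ (1-\eta)\,\gamma\,W_\infty .$$

*In both cases, $W_\infty\ge\limsup_{T\to\infty}\mathbb E\,\mathrm{OPT}_T/T$.*

*Proof.* Put $q=(\lambda-1)/(\lambda+1)$, so that $(1+q)/(1-q)=\lambda$. Part (i) is Theorem 1 with $d=0$, and the last assertion follows from Lemma 1.

For (ii), consider the Markov chain on the bidders with rates $\sum_{e:\,b(e)=i}p_{ej}$ from $i$ to $j$. It is irreducible, so it has a positive stationary vector $z$. For small $\varepsilon>0$, the vector $\mu'_e=\varepsilon z_{b(e)}$ is a balanced plan with all entries positive. Let $\mu=(1-\eta)\mu^*+\eta\mu'$, where $\mu^*$ is optimal in (2).

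The payment rates of $\mu$ are balanced and irreducible. The kernel of the linear map

$$d\mapsto\Big(F_id_i-\sum_jF_{ji}d_j\Big)_i$$

therefore consists of the constant vectors. Its image has dimension $m-1$ and lies in the space of vectors with sum zero, so it equals that space.

Choose $d$ with image $(\bar l-l_i)_i$, where $\bar l$ is the average limit, and add a constant to make $d\ge0$. Then (3) holds for every $T$. Theorem 1 gives

$$\mathbb E\,\mathrm{ALG}_T\ \ge\ (1-\eta)\,\gamma\,TW_\infty-\sum_eU_e\mu_ed_{b(e)},$$

and the last term does not depend on $T$. □

In the long run, different orders may also compete for the same goods. Suppose that there are finitely many classes of goods. Copies of class $g$ are listed in an independent Poisson process of rate $\sigma_g>0$ and stay on sale until they are sold. Basket $e$ uses $r_{eg}$ copies of class $g$. Plans must now also satisfy $\sum_er_{eg}\mu_e\le\sigma_g$, and Lemma 1 holds with the same proof.

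**Corollary 1.** *In this extended market, under either hypothesis of Theorem 3 and for every $\eta\in(0,1)$, some continuous rule has a long-run expected utility rate of at least $(1-\eta)\gamma W_\infty$.*

*Proof.* Choose a plan as in Theorem 3, with a smaller $\eta$, and scale it down slightly so that all stock constraints are strict. Start the reserve rule at time $t_0$. Stop permanently just before the cumulative nominated demand for some class would exceed its cumulative listings.

By the strong law of large numbers, the largest excess of demand over the listings made after $t_0$ is almost surely finite. Its law does not depend on $t_0$, while the stock at time $t_0$ tends to infinity. The probability of ever stopping thus tends to zero as $t_0\to\infty$.

Nominated utility per unit of time converges in $L^1$ to $\sum_eU_e\mu_e$. The long-run rate lost by stopping is at most this constant times the probability of stopping, and so it can be made arbitrarily small. □

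### The Largest Possible Gain from Periodic Clearing

Table 1 lists the bounds. By Proposition 1 and Theorem 2, the worst-case loss of the best continuous rule over one round is $\Theta(1/\sqrt\lambda)$ as $\lambda\to\infty$. By Proposition 2 and Theorem 3, for integers $\lambda\ge2$ its worst-case long-run loss lies between

$$\frac1{\lambda+1}\qquad\text{and}\qquad\frac{4\lambda}{(\lambda+1)^2}<\frac4{\lambda+1}.$$

Table 1: Proven fractions of the periodic optimum. Guarantees are rounded down and upper bounds are rounded up.

| $\lambda$ | Guarantee, any round length | Guarantee, long run | Worst-case upper bound, long run |
|---|---|---|---|
| 2 | 8.5% | 11.1% | 66.7% |
| 6 | 35.0% | 51.0% | 85.8% |
| 12 | 50.5% | 71.5% | 92.4% |
| 25 | 64.0% | 85.2% | 96.2% |
| 100 | 81.0% | 96.0% | 99.1% |

Proposition 2(ii) adds a statement about the length of rounds. If orders expire with their round, then rounds with up to $\lambda^2$ expected orders per bidder do not improve the worst-case order of the long-run loss.

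In the market of Proposition 3, the reserve rule with every order nominated keeps the fraction $\gamma$ for all $m$, while the fraction kept by the traditional rule tends to zero. There the two rules differ only in whether a bidder may spend her last unit of money on a cheap good.

## 7 Discussion and Conclusion

For Poisson orders, the worst-case advantage of periodic clearing is governed by the ratio of spending limits to the highest price. Below ratio one the advantage can be unbounded. Above ratio one it is bounded independently of the size of the market, the pattern of trade and the horizon, and it vanishes at the rates determined here. A comparison with the traditional rule can therefore greatly overstate the value of waiting.

Theorem 1 uses nothing about goods. It applies to any system in which a conserved resource is transferred by Poisson requests of bounded size, each with a single payer. It thus extends the equal-price guarantee for closed networks to payment and scrip systems with arbitrary bounded amounts, with less than four times the loss.

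Several cases are not covered. The finite-round theorem requires different orders to have different goods, so it does not apply to a random ordering of an arbitrary fixed DABC instance, such as those simulated by Özer (2019). The rates are constant and known, one price bound serves the whole market, and strategic bidding is not modeled. The boundary case $\lambda=1$ and the best constants in the two losses also remain open.

## References

Alaei, S. (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972.

Ashlagi, I., Kerimov, S., and Tamuz, O. (2024). The power of two in token systems. arXiv:2405.12414.

Banerjee, S., Freund, D., and Lykouris, T. (2022). Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research*, 70(3):1783–1805.

Bienkowski, M., Dallot, J., Danelski, D., Pacut, M., and Schmid, S. (2026). Competitive transaction admission in PCNs: Online knapsack with positive and negative items. arXiv:2604.08205.

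Bond, B. and Levine, L. (2016). Abelian networks I. Foundations and examples. *SIAM Journal on Discrete Mathematics*, 30(2):856–874.

Dandekar, P., Goel, A., Govindan, R., and Post, I. (2011). Liquidity in credit networks: A little trust goes a long way. In *Proceedings of the 12th ACM Conference on Electronic Commerce*, pages 147–156.

Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino*, 49(1):95–119.

Gordon, W. J. and Newell, G. F. (1967). Closed queuing systems with exponential servers. *Operations Research*, 15(2):254–265.

Jackson, J. R. (1957). Networks of waiting lines. *Operations Research*, 5(4):518–521.

Johnson, K., Simchi-Levi, D., and Sun, P. (2014). Analyzing scrip systems. *Operations Research*, 62(3):524–534.

Kanoria, Y. and Qian, P. (2024). Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science*, 70(8).

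Özer, A. H. (2019). A double auction based mathematical market model and heuristics for internet-based secondhand durable good markets. *Computers & Operations Research*, 111:116–129.

Smirnov, G. and Vershynin, R. (2026). Discrepancy and Fisher information. Preprint.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439.

Waserhole, A. and Jost, V. (2016). Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics*, 5(3):293–320.
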